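\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bth}{\boldsymbol{\theta}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Distribution Generation Through Neural Networks with Inexact Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Space-filling ReLU networks turn one uniform random variable into an approximation of any distribution on $[0,1]^d$. We ask how many of their weights have to be exact if an adversary may change each of the others by a bounded factor, which can be arbitrarily large. With no exact weight at all, every distribution can still be generated to any accuracy, up to one unknown scale factor per coordinate. Removing these $d$ factors has a price, which we determine. For relative weight errors of size $\delta\le1$ and Wasserstein error $\eps\ll\delta$, the number of exact weights that is necessary and sufficient in the worst case is of order $d\log(\delta/\eps)$. The lower bound holds for networks of any size and depth, and it is attained by networks whose description length has optimal order. For a fixed histogram distribution, $\cO(d\log\log(1/\eps))$ exact weights suffice.
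\end{abstract}

\section{Introduction}

The network that runs on a device is rarely the one that was designed. Floating-point rounding and the mismatch of analog components both change each weight by some fraction of its value. For a generative network, these errors are the same for every sample, so they alter the generated distribution and cannot be averaged out by drawing more samples.

The approximation theory of generative networks assumes such errors away. Bailey and Telgarsky \cite{BT} used iterated sawtooth functions to spread a scalar uniform input over a cube. Perekrestenko, Eberhard, and B\"olcskei \cite{PEB}, building on \cite{PMB}, extended this space-filling approach to histograms and then to all distributions of bounded support. Later work treats unbounded and low-dimensional targets \cite{YLW,RBPB} and obtains optimal rates with a single recurrent layer \cite{HPWL}, where stability under parameter perturbations is listed as open. The apparent fragility of space-filling is raised in \cite[Section VI]{PEB}, and is answered there by showing that the weights can be chosen from a finite set. The chosen values must, however, still be implemented very precisely. We will see that a relative error of order $\eps^{d-1}$ in a single bias can ruin a network from \cite{PEB} designed for accuracy $\eps$.

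For function approximation, weight errors are usually controlled by propagating them through the layers \cite{EPGB}, which requires them to vanish with the approximation error. Errors of constant size have been studied mainly for Boolean outputs \cite{vN,Z}, where there is a margin that absorbs them. The work closest to ours comes from data conversion. Beta-encoders tolerate inexact comparators \cite{DDGV}. When their gain fluctuates, their output retains min-entropy proportional to its length and can be passed to a randomness extractor \cite{KVZ}. Dynamic element matching \cite{vdP,Galton} turns the mismatch within a digital-to-analog converter into a gain error and noise.

This paper asks how many weights of a generative network must be protected from error when all others are known only up to a factor $\kappa$. We first show that, for every $\kappa$, a network without protected weights can extract any number of almost independent and fair bits from a single uniform input. Combined with classical techniques of circuit design, this yields every target distribution up to a rescaling of the coordinate axes (Theorem~\ref{thm:free}). As only $d$ numbers are then wrong, one might expect $\cO(d)$ protected weights to repair them. Our main result (Theorem~\ref{thm:main}) shows that this is false: for $\kappa=1+\delta\le2$, the required number is of order $d\log(\delta/\eps)$, however much unprotected circuitry is spent on redundancy or self-calibration. Finally, the histograms at the center of \cite{PEB} turn out to be exponentially cheaper. The accuracy obtained there with sawtooth functions of order $s$ can be reached by protecting sawtooth functions of order about $\log s$, together with the cell address (Theorem~\ref{thm:hist}).

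\section{Definitions and notation}

Our notation follows \cite{PEB}. Logarithms are to base $2$, $[a\!:\!b]$ is the set of integers in $[a,b]$, $U$ is the uniform distribution on $[0,1]$, and $f\#\mu$ is the push-forward of $\mu$ under $f$. We write $\chi\{\cdot\}$ for the indicator of an event. Constants hidden in $\cO(\cdot)$ depend only on the quantities shown as subscripts.

A ReLU network $\Phi\in\cN_{1,d}$ is a finite sequence of affine maps, with input dimension $1$ and output dimension $d$, between any two of which $\rho(x)=\max(x,0)$ is applied component-wise. Its \emph{weights} are the entries of the matrices and bias vectors, and its \emph{connectivity} $\M(\Phi)$ is the number of nonzero weights. The Wasserstein distance $W(\mu,\nu)$ is the infimum of $\E\|\bX-\bY\|$ over all couplings of $\bX\sim\mu$ and $\bY\sim\nu$, with $\|\cdot\|$ the Euclidean norm. We allow random vectors as arguments of $W$. The class $\mathcal E[0,1]^d_n$ of histogram distributions consists of the densities that are constant and positive on each of the $n^d$ subcubes of side length $1/n$.

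\begin{definition}
Let $\kappa\ge1$, and let $\Phi$ be a network in which $\cP(\Phi)$ of the nonzero weights are designated as \emph{protected}. A \emph{$\kappa$-perturbation} $\tilde\Phi$ of $\Phi$ is obtained by multiplying each unprotected weight by its own factor in $[1/\kappa,\kappa]$. We set
\[
W_\kappa(\Phi,\nu):=\sup_{\tilde\Phi}W(\tilde\Phi\#U,\nu).
\]
\end{definition}

The factors may depend on the network and the target, but not on the input. Errors are relative, so absent connections remain absent, and the activation function is exact. Throughout, $K$ denotes the smallest power of two with $K\ge\max(\kappa,2)$.

\section{Sawtooth functions with inexact weights}

Let $g(x)=\rho(2x)-\rho(4x-2)+\rho(2x-2)$ be the sawtooth function. Its $s$-fold composition $g_s$ maps $\R$ into $[0,1]$ and is realized with $11s-3$ nonzero weights \cite[Section III]{PEB}. For the uniform target, viewed as an element of $\mathcal E[0,1]_n^d$ with $n,d\ge2$, the network of \cite[Theorem VI.6]{PEB} has error at most $\eps=\sqrt d/(n2^s)$. Its last output is uniformly distributed and is computed as
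\[
Z_d=\sum_{z_1,\dots,z_{d-1}\in[0:(n-1)]}G_{z_{d-1}}\circ\dots\circ G_{z_1},\qquad G_z(x)=g_s(nx-z).
\]

\begin{lemma}
Multiplying one bias of this network by $1-\delta$, where $\delta=n(\eps/\sqrt d)^{d-1}$, raises its Wasserstein error to at least $1/4$.
\end{lemma}
\begin{proof}
Change the last bias in the first copy of $g$ within the innermost $G_0$. For $x\ge1/n$, this $G_0$ now returns $2^s\delta=(n2^s)^{-(d-2)}$ instead of $0$. For $0\le y\le1/(n2^s)$, we have $G_0(y)=n2^sy$ and $G_z(y)=0$ for $z\ge1$. Hence $Z_d$ increases by $1$ on $[1/n,1]$. It is unchanged on $[0,(1-\delta)/n]$ and decreases by at most $1$ in between. Its mean thus grows by at least $1-(1+\delta)/n\ge1/4$.
\end{proof}

The weakness of $g$ is its reliance on exact cancellation. What relative errors do preserve is the value $0$, and with it the property of being uniformly distributed on \emph{some} interval $[0,\ell]$. We therefore use a sawtooth function with two increasing teeth, both starting at $0$.

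\begin{definition}
Let $\Lambda=16K^{24}$. A function $S:[0,\Lambda]\to[0,\Lambda]$ is \emph{admissible} if
\[
S(x)=\begin{cases}ax,&x\le c,\\ b(x-c),&x>c,\end{cases}
\qquad a\in[16K^{16},16K^{22}],\quad b\in[K^{-6},1],\quad c\in[K^{-2},K^2].
\]
\end{definition}

We say that a neuron \emph{represents} the bit $0$ if its value is $0$, and the bit $1$ if its value is at least $1$.

\begin{lemma}\label{lem:stage}
Let $\tau>0$ and $T=K^4\Lambda/\tau$. Consider the three layers
\[
v_1=\rho(x),\ \ v_2=\rho(x-1);\qquad v_3=\rho(v_1-Tv_2),\ \ v_4=\rho(v_2);\qquad
v_5=\rho(16K^{19}v_3+K^{-3}v_4),\ \ v_6=\rho(Tv_4).
\]
For every $\kappa$-perturbation, there is an admissible $S$ such that, for all $x\in[0,\Lambda]\setminus(c,c+\tau)$, we have $v_5=S(x)$ and $v_6$ represents $\chi\{x>c\}$.
\end{lemma}
\begin{proof}
After perturbation, $v_2=\alpha\rho(x-c)$ with $\alpha\in[K^{-1},K]$ and $c\in[K^{-2},K^2]$. For $x\le c$, we get $v_2=v_4=v_6=0$ and $v_5=ax$, where $a$ is $16K^{19}$ times three perturbation factors. For $x\ge c+\tau$, the argument of $v_3$ is at most $K^2\Lambda-K^{-2}T\tau=0$. Hence $v_5=b(x-c)$, where $b$ is $K^{-3}$ times three perturbation factors, and $v_6\ge K^{-3}T\tau\ge1$.
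\end{proof}

Concatenating such stages produces bits that are biased and dependent, in a way that the adversary controls separately in each stage. Unpredictability of the individual bits would not be enough to extract a fair bit \cite{SV}. We exploit instead that the first tooth erases the past. The proof combines a drift estimate of Lasota--Yorke type \cite{LY} with a weighted norm as in \cite{HM}.

\begin{lemma}\label{lem:parity}
There is a $\vartheta<1$, depending only on $K$, with the following property. Let $S_1,S_2,\dots$ be admissible, with parameters $a_t,b_t,c_t$. Let $X_0\sim U$, $X_t=S_t(X_{t-1})$, and $\beta_t=\chi\{X_{t-1}>c_t\}$. Split $\beta_1,\dots,\beta_{3km}$ into $m$ consecutive blocks of length $3k$, and let $\xi_j$ be the parity of the $j$-th block. Then $(\xi_1,\dots,\xi_m)$ is within total variation distance $m\vartheta^k$ of $m$ independent fair bits. Moreover,
\begin{equation}\label{eq:gap}
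\PP(c_t<X_{t-1}<c_t+\tau)\le K^2\tau\qquad\text{for all }t\in\N,\ \tau>0.
\end{equation}
\end{lemma}
\begin{proof}
By induction, $X_t$ is, conditionally on $\beta_1,\dots,\beta_t$, uniform on an interval $[0,\ell_t]\subseteq[0,\Lambda]$. Here $\ell_0=1$ and, given the past and $\ell_{t-1}=\ell$,
\[
(\beta_t,\ell_t)=\begin{cases}(0,\ a_t\min(\ell,c_t)),&\text{with probability }\min(1,c_t/\ell),\\
(1,\ b_t(\ell-c_t)),&\text{otherwise.}\end{cases}
\]
The event in (\ref{eq:gap}) requires $\ell_{t-1}>c_t$, in which case the conditional density of $X_{t-1}$ is at most $K^2$. This proves (\ref{eq:gap}). The transition rule also gives
\[
\E[1/\ell_t\mid\ell_{t-1}=\ell]=\frac1{a_t\ell}+\frac{\chi\{\ell>c_t\}}{b_t\ell}\le\frac1{2\ell}+K^8.
\]
Set $p_0=K^{-2}/\Lambda$, $V(\ell)=1/(8K^8\ell)$, $h=1+2p_0^3V$, and $\vartheta=1-p_0^3/3$. Iterating the last inequality yields $\E[1/\ell_t]\le2K^8$, hence $\E h(\ell_t)\le2$, as well as
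\begin{equation}\label{eq:drift}
\E[h(\ell_{t+3})\mid\ell_t=\ell]\le1+p_0^3\big(V(\ell)/4+1/2\big).
\end{equation}
We claim that every function $f$ with $|f|\le h$ satisfies
\begin{equation}\label{eq:contract}
\big|\E[(-1)^{\beta_{t+1}+\beta_{t+2}+\beta_{t+3}}f(\ell_{t+3})\mid\ell_t=\ell]\big|\le\vartheta h(\ell).
\end{equation}
If $V(\ell)>1$, the right-hand side of (\ref{eq:drift}) is at most $1+p_0^3V(\ell)\le\frac{1+p_0^3}{1+2p_0^3}h(\ell)\le\vartheta h(\ell)$, as required.

If $V(\ell)\le1$, compare the continuations $000$ and $010$. A zero always has conditional probability at least $p_0$. After the first zero, the interval has length at least $16K^{16}/(8K^8)=2K^8$. A one then has probability at least $1/2$, and either value of the second bit leaves an interval of length at least $K^2\ge c_{t+3}$. The final zero therefore leads to $\ell_{t+3}=a_{t+3}c_{t+3}$ in both cases. The two continuations have probability at least $p_0^3$ each, end in the same state, and have opposite signs. As $h\ge1$, their cancellation improves (\ref{eq:drift}) by at least $2p_0^3$. The left-hand side of (\ref{eq:contract}) is thus at most $1+\frac34p_0^3-2p_0^3\le\vartheta h(\ell)$, which proves the claim.

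Starting from $f=1$ and applying (\ref{eq:contract}) to the $k$ triples of the $j$-th block, from last to first, we obtain
\[
\big|\E[(-1)^{\xi_j}\mid\beta_1,\dots,\beta_t]\big|\le\vartheta^kh(\ell_t),\qquad t=3k(j-1).
\]
The total variation distance in question is therefore at most $\sum_j\E\big|\PP(\xi_j=1\mid\xi_1,\dots,\xi_{j-1})-\frac12\big|\le m\vartheta^k$.
\end{proof}

\section{Inexact ReLU networks generate fair bits}

Computing with bits requires no precision. By a \emph{circuit} we mean a Boolean circuit of OR and NOR gates of arbitrary fan-in, with wires only between consecutive layers. Its \emph{size} is the number of gates and wires. An OR gate with one input carries a bit to the next layer.

\begin{lemma}\label{lem:gates}
If $y_1,\dots,y_k$ represent bits, then, under every $\kappa$-perturbation, $\rho(K\sum_iy_i)$ represents their OR and $\rho(K-K^3\sum_iy_i)$ represents their NOR. The value of the latter neuron is either $0$ or its perturbed bias.
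\end{lemma}
\begin{proof}
The perturbed weights of the first neuron are at least $1$. The second has a perturbed bias in $[1,K^2]$ and incoming weights that are at most $-K^2$.
\end{proof}

The last statement lets us convert bits back into numbers. A \emph{switch of value $a>0$} controlled by the bit $\xi$ consists of two successive one-input NOR neurons and an outgoing weight $a/K$. It contributes $\tilde a\xi$ to the next layer, where $\tilde a\in[\kappa^{-2}a,\kappa^2a]$ depends only on the perturbation. Even if its input does not represent a bit, the contribution lies in $[0,\tilde a]$. In a \emph{protected switch}, the second bias and the outgoing weight are protected, so that $\tilde a=a$.

\begin{theorem}\label{thm:bits}
For all $\kappa\ge1$, $m\in\N$, and $\gamma\in(0,1/2)$, there is a network $\Psi\in\cN_{1,m}$ with $\cP(\Psi)=0$ and $\M(\Psi)=\cO_\kappa(m^2\log^2(m/\gamma))$ such that the following holds for every $\kappa$-perturbation. The uniform input can be coupled with $m$ independent fair bits so that the outputs represent these bits with probability at least $1-\gamma$.
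\end{theorem}
\begin{proof}
Choose $k=\cO_\kappa(\log(m/\gamma))$ with $m\vartheta^k\le\gamma/2$, let $N=3km$, and let $\tau$ be a power of two with $NK^2\tau\le\gamma/2$. Concatenate $N$ stages from Lemma~\ref{lem:stage}, feeding each with the neuron $v_5$ of its predecessor. By (\ref{eq:gap}), the neurons $v_6$ represent $\beta_1,\dots,\beta_N$ with probability at least $1-\gamma/2$. Carrying these bits to a common layer and computing the block parities takes a circuit of size $\cO(N^2)$. Now apply Lemmas~\ref{lem:parity} and~\ref{lem:gates}.
\end{proof}

All generators below start with $\Psi$, followed by a circuit and switches. Their \emph{ideal output} $\bX$ is the output obtained when the circuit is fed with the fair bits of Theorem~\ref{thm:bits}, the switches retaining their perturbed values. If the actual and the ideal output always lie in $[0,R]^d$, then
\begin{equation}\label{eq:ideal}
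W(\tilde\Phi\#U,\bX)\le\gamma R\sqrt d.
\end{equation}

\section{Generation of arbitrary distributions on $[0,1]^d$}

We first sample the binary digits of the target one at a time from their conditional distributions. The conditional probabilities are stored by Lupanov's method \cite{Lup}.

\begin{lemma}\label{lem:sampler}
Let $\mathbf B$ be a random element of $\{0,1\}^D$, let $k_1,\dots,k_D\in\N$, and set $m=\sum_jk_j$. There is a circuit of size $\cO(m^2+\sum_jk_j2^j/j)$ that maps $m$ independent fair bits to a vector $\mathbf B'$, which can be coupled with $\mathbf B$ so that, for every $j$, the two vectors first differ in position $j$ with probability at most $2^{-k_j}$. Given the $k_j$, the circuit is specified by $\sum_jk_j2^{j-1}$ bits.
\end{lemma}

\noindent We defer the proof to the appendix.

\begin{corollary}\label{cor:digital}
Let $\nu$ be a distribution on $[0,1]^d$, $n=2^s$ with $s\in\N$, and $D=sd$. There is a circuit of size $\cO(n^d/D)$, specified by at most $4n^d$ bits, that maps $D(D+1)$ independent fair bits to the binary digits of a vector $\bY\in\{0,1/n,\dots,1-1/n\}^d$ with $W(\bY,\nu)\le2\sqrt d/n$.
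\end{corollary}
\begin{proof}
Truncate each coordinate of a sample from $\nu$ to $s$ binary digits, which moves the sample by at most $\sqrt d/n$. Let $\mathbf B$ list the first digits of all coordinates, then the second digits, and so on. Apply Lemma~\ref{lem:sampler} with $k_j=2i$, where $i=D-j+1$. If the first difference is in position $j$, the two points share $\lfloor(j-1)/d\rfloor\ge s-i$ leading digits in every coordinate. Their expected distance is hence at most $\sum_{i\ge1}4^{-i}2^i\sqrt d/n=\sqrt d/n$. Further, $\sum_jk_j2^{j-1}\le2^D\sum_{i\ge1}2i2^{-i}=4n^d$. The size bound follows in the same way from $1/j\le i/D$ and $D^4=\cO(2^D/D)$.
\end{proof}

Scaling one row of the last layer, together with its bias, is a perturbation. Without protected weights, the units on the coordinate axes are therefore lost. The next theorem says that nothing else is. Its last step is dynamic element matching \cite{vdP,Galton}, driven by bits that the network has extracted from its own input.

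\begin{theorem}\label{thm:free}
For every $\kappa\ge1$, every distribution $\nu$ on $[0,1]^d$, and $n=2^s$, there is a network $\Phi\in\cN_{1,d}$ with $\cP(\Phi)=0$ and $\M(\Phi)=\cO_\kappa(n^d/(sd)+dn^2s^2)$ with the following property. For every $\kappa$-perturbation $\tilde\Phi$, there is a diagonal matrix $\mathbf D$ with diagonal entries in $[\kappa^{-2},\kappa^2]$ such that
\[
W(\tilde\Phi\#U,\mathbf D\#\nu)\le\frac{3\kappa^2\sqrt d}{n}.
\]
\end{theorem}
\begin{proof}
Use Theorem~\ref{thm:bits} with $\gamma=1/(2\kappa^2n)$ and $m=D(D+1)+2s^2+s$, where $D=sd$. This takes $\cO_\kappa(D^6)=\cO_\kappa(n^d/D)$ weights. From the fair bits, form $\bY$ as in Corollary~\ref{cor:digital} and, independently, a uniform matrix $\mathbf A\in\mathbb F_2^{s\times2s}$ and a uniform vector $\mathbf b\in\mathbb F_2^s$. For each of the $n^2$ vectors $\mathbf e\in\mathbb F_2^{2s}$, read $\mathbf A\mathbf e+\mathbf b$ as the digits of a number $H_{\mathbf e}\in\{0,1/n,\dots,1-1/n\}$. These numbers are uniform and pairwise independent. Each bit $\chi\{H_{\mathbf e}<Y_i\}$ is computed by a circuit of size $\cO(s^2)$ and controls a switch of value $n^{-2}$ leading to the $i$-th output. The ideal output is
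\[
X_i=\sum_{\mathbf e}\tilde a_{i,\mathbf e}\,\chi\{H_{\mathbf e}<Y_i\},\qquad \tilde a_{i,\mathbf e}\in[\kappa^{-2}n^{-2},\kappa^2n^{-2}].
\]
Set $\mathbf D_{ii}=\sum_{\mathbf e}\tilde a_{i,\mathbf e}$. Given $\bY$, the variable $X_i$ has mean $\mathbf D_{ii}Y_i$ and variance at most $\kappa^4/(4n^2)$. Hence $\E\|\bX-\mathbf D\bY\|\le\kappa^2\sqrt d/(2n)$. Adding $W(\mathbf D\bY,\mathbf D\#\nu)\le2\kappa^2\sqrt d/n$ and (\ref{eq:ideal}) with $R=\kappa^2$ completes the proof.
\end{proof}

To recover the units, we protect the switches of the leading digits.

\begin{theorem}\label{thm:upper}
For every $\kappa\ge1$, every distribution $\nu$ on $[0,1]^d$, $n=2^s$, and $r\in[0\!:\!s]$, there is a network $\Phi\in\cN_{1,d}$ with $\cP(\Phi)=2dr$ and $\M(\Phi)=\cO_\kappa(n^d/(sd))$ such that
\[
W_\kappa(\Phi,\nu)\le\frac{3\sqrt d}{n}+(\kappa^2-1)\sqrt d\,(2^{-r}-2^{-s}).
\]
All its nonzero weights are signed powers of two, and for given $\kappa,d,s,r$ it is specified by $4n^d$ bits.
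\end{theorem}
\begin{proof}
Generate $\bY$ as in the previous proof. Let the $j$-th digit of $Y_i$ control a switch of value $2^{-j}$ leading to the $i$-th output, and protect this switch if $j\le r$. The ideal output satisfies $|X_i-Y_i|\le(\kappa^2-1)\sum_{r<j\le s}2^{-j}$. The claim follows from Corollary~\ref{cor:digital} and (\ref{eq:ideal}).
\end{proof}

With $r=s$, accuracy $\eps$ thus takes $\cO_d(\eps^{-d})$ bits, compared to $\cO_d(\eps^{-d}\log^2(1/\eps))$ in \cite[Lemma IX.4]{PEB}. The order $\eps^{-d}$ is optimal for any encoding and was attained with exact weights in \cite[Proposition 3]{HPWL}. Robustness therefore does not increase the order of the description length.

\section{Generation of histogram distributions}

Within a cell of a histogram, we need not know which point we are generating, as long as it is uniformly distributed. It is classical that a widely spread random variable becomes nearly uniform when folded onto an interval. The following version holds uniformly over the perturbations and needs very few folds.

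\begin{lemma}\label{lem:fold}
For $t\in\N$, let $J=\cO_\kappa(t)$ be the smallest integer with $\cos(\pi/(4K^4))^J\le2^{-t/2}$, and set $r=\lceil\log(2J)\rceil$. Let
\[
Y=\sum_{j=0}^t\sum_{i=1}^J\tilde a_{j,i}\,\xi_{j,i},
\]
with independent fair bits $\xi_{j,i}$ and arbitrary constants $\tilde a_{j,i}\in[K^{-4}2^{-j},2^{-j}]$. Then $W(g_r(2^{-r}Y),U)\le2^{-t/2}$.
\end{lemma}
\begin{proof}
Since $0\le Y\le2^r$, the variable $V=g_r(2^{-r}Y)$ is the distance from $Y$ to the nearest even integer. For $k\in\N$, the numbers $c_k=\E\cos(\pi kV)=\E\cos(\pi kY)$ therefore satisfy $|c_k|\le\prod_{j,i}|\cos(\pi k\tilde a_{j,i}/2)|$. If $k\le2^t$, the $J$ angles with $j=\lceil\log k\rceil$ lie in $[\pi/(4K^4),\pi/2]$, so $c_k^2\le2^{-t}$. Let $F$ be the distribution function of $V$. Integration by parts gives $\int_0^1(F(x)-x)\sin(\pi kx)\,dx=c_k/(\pi k)$. By the Cauchy--Schwarz inequality and Parseval's identity,
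\[
W(V,U)^2=\Big(\int_0^1|F(x)-x|\,dx\Big)^2\le\sum_{k\ge1}\frac{2c_k^2}{\pi^2k^2}\le\Big(\frac13+\frac2{\pi^2}\Big)2^{-t}\le2^{-t}.\qedhere
\]
\end{proof}

We can now attain the error bound of \cite[Theorem VI.6]{PEB} under perturbations.

\begin{theorem}\label{thm:hist}
For every $\kappa\ge1$, $n\ge2$, $p\in\mathcal E[0,1]^d_n$, and $s\in\N$, there is a network $\Phi\in\cN_{1,d}$ with $\M(\Phi)=\cO_{\kappa,d}(sn^d+s^6)$ such that
\[
W_\kappa(\Phi,p)\le\frac{\sqrt d}{n2^s}\qquad\text{and}\qquad\cP(\Phi)\le d\,\big(2\log n+11\log s+\cO_\kappa(1)\big).
\]
\end{theorem}
\begin{proof}
A sample from $p$ can be written as $(\mathbf Z+\mathbf U)/n$, where $\mathbf Z\in[0\!:\!(n-1)]^d$ and $\mathbf U$ is independent of $\mathbf Z$ and uniform on $[0,1]^d$. Set $\gamma=1/(8n2^s)$ and $D=d\lceil\log n\rceil$. Lemma~\ref{lem:sampler} with $k_j=\lceil\log(D/\gamma)\rceil$ produces the digits of a vector $\mathbf Z'$ with $\PP(\mathbf Z'\ne\mathbf Z)\le\gamma$. We deliver $\mathbf Z'/n$ to the outputs through $D$ protected switches.

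Next, apply Lemma~\ref{lem:fold} with $t=4s+4$ and fresh bits for each coordinate. One neuron collects $2^{-r}Y$ from unprotected switches of values $2^{-r-j}K^{-2}$. A fully protected copy of $g_r$ maps it to $V_i$ and adds $V_i/n$ to the $i$-th output. The digits of $\mathbf Z'$ are carried alongside by OR gates. In total, $2D+d(11r-3)$ weights are protected, with $r=\log s+\cO_\kappa(1)$.

We can couple $\mathbf V$ and $\mathbf U$, independently of $(\mathbf Z,\mathbf Z')$, so that $\E|V_i-U_i|^2\le\E|V_i-U_i|\le4^{-s-1}$ for all $i$. The actual output and the ideal output $(\mathbf Z'+\mathbf V)/n$ lie in $[0,2]^d$. By (\ref{eq:ideal}),
\[
W(\tilde\Phi\#U,p)\le2\gamma\sqrt d+2\gamma\sqrt d+\frac{\sqrt d}{n2^{s+1}}=\frac{\sqrt d}{n2^s}.
\]
We used $\cO_{\kappa,d}((s+\log n)^2)$ fair bits, so the connectivity bound follows from Theorem~\ref{thm:bits} and Lemma~\ref{lem:sampler}.
\end{proof}

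\section{The number of protected weights}

We now show that Theorem~\ref{thm:upper} cannot be improved in order. The difficulty is that the unprotected part of a network is very powerful. It can run any Boolean computation and, by Theorem~\ref{thm:free}, produce any distribution up to scale. It may also observe the protected part and try to correct its own errors. We will show that there is a set of $2^{\cO(\cP(\Phi)+d)}$ points away from which it cannot know precisely what the network is outputting.

These points come from a hyperplane arrangement. A \emph{vertex} of a family of affine functions on $\R^q$ is a common zero of $q$ of them with linearly independent gradients. The next lemma uses the maximal-volume argument familiar from Auerbach bases and barycentric spanners \cite{AK}.

\begin{lemma}\label{lem:vertex}
Let $f_1,\dots,f_N$ be affine functions whose gradients span $\R^q$. For every $\bz\in\R^q$, there is a vertex $\mathbf v$ such that $|f_k(\mathbf v)-f_k(\bz)|\le q|f_k(\bz)|$ for all $k\in[1\!:\!N]$.
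\end{lemma}
\begin{proof}
For $\zeta>0$, set $t_k=|f_k(\bz)|+\zeta$. Choose a set $I$ of $q$ indices maximizing $|\det(\nabla f_j/t_j)_{j\in I}|$, and let $\mathbf v$ be the corresponding vertex. By Cramer's rule, $\nabla f_k/t_k=\sum_{j\in I}c_{k,j}\nabla f_j/t_j$ with $|c_{k,j}|\le1$. Taking inner products with $\mathbf v-\bz$ gives $|f_k(\mathbf v)-f_k(\bz)|\le t_k\sum_{j\in I}|f_j(\bz)|/t_j\le qt_k$. Now let $\zeta\to0$ along a sequence on which $I$ is constant.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\delta\in(0,1]$, let $m\ge2$ be an integer, and let $\nu_m$ be the uniform distribution on the grid $G=\{0,1/m,\dots,1-1/m\}^d$. Every network $\Phi\in\cN_{1,d}$ with
\[
\eps:=W_{1+\delta}(\Phi,\nu_m)\le\frac{\delta}{2^{15}d^3m^5}
\]
satisfies $\cP(\Phi)>\frac d6\log m-d$.
\end{theorem}
\begin{proof}
The \emph{core} of $\Phi$ consists of the input, the $d$ outputs, and all hidden neurons with a protected bias, incoming weight, or outgoing weight. It has $q\le2\cP(\Phi)+d+1$ nodes, which we number $0,\dots,q-1$ layer by layer. It suffices to prove $8^q>m^d$. Assume the contrary, so that in particular $q\le dm/3$. We derive a contradiction in four steps.

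\medskip\noindent\textit{Step 1. A random perturbation.}
Let $\eta=\delta/3$ and $I=[1-\eta,1+\eta]$. Draw independently the input $u\sim U$, factors $\lambda_1,\dots,\lambda_{q-1}$ uniform on $I$, and factors $\omega_0,\dots,\omega_{q-1}$ with density proportional to $1/\omega$ on $I$. Multiply all unprotected weights entering core node $i$, including an unprotected bias, by $\lambda_i$. Divide all unprotected weights leaving it by $\omega_i$. As $(1+\eta)/(1-\eta)\le1+\delta$, this is always a $(1+\delta)$-perturbation. The resulting output $\bX$ hence satisfies
\begin{equation}\label{eq:test}
\Big|\E\varphi(\bX)-\int\varphi\,d\nu_m\Big|\le\eps\qquad\text{for every $1$-Lipschitz }\varphi.
\end{equation}

Let $z_0=u$ and, for $i\ge1$, let $z_i$ be the value of core node $i$ before activation. Set $r_i=z_i/\omega_i$ and $\sigma_i=\chi\{r_i>0\}$. An unprotected weight leaving node $i$ sees this node only through $\rho(z_i)/\omega_i=\rho(r_i)$. By induction over the layers, every neuron outside the core is thus a fixed function of the $r_i$ in earlier layers. Since $\rho(z_j)=\sigma_jz_j$, we obtain
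\begin{equation}\label{eq:core}
z_0=u,\qquad z_i=b_i+\sum_{j<i}a_{i,j}\sigma_jz_j+\lambda_i\,y_i(r_0,\dots,r_{i-1}),\quad i\in[1\!:\!(q-1)].
\end{equation}
Here each $a_{i,j}$ and $b_i$ is a protected weight or zero, and the functions $y_i$ depend only on $\Phi$.

\medskip\noindent\textit{Step 2. What the rest of the network knows.}
Write $\bth=(u,\lambda_1,\dots,\lambda_{q-1})$, which is uniform on $\Theta=[0,1]\times I^{q-1}$. For fixed $\br=(r_0,\dots,r_{q-1})$, the recursion (\ref{eq:core}) defines functions $Z_i(\bth;\br)$ that are affine in $\bth$ and involve only $r_0,\dots,r_{i-1}$. We claim that, given $\br$, the vector $\bth$ is uniform on the convex polytope
\[
\Theta_\br=\{\bth\in\Theta:\ Z_i(\bth;\br)\in r_iI\text{ for all }i\}.
\]
To see this, equip $\R$ with the sum of a unit mass at $0$ and the measure $dr/|r|$ on $\R\setminus\{0\}$. For every fixed $z$, including $z=0$, the density of $z/\omega_i$ with respect to this measure is $c(r)\chi\{z\in rI\}$, where $c(0)=1$ and $c(r)=1/\ln\frac{1+\eta}{1-\eta}$ otherwise. By the chain rule, the joint density of $(\bth,\br)$ is proportional to $\chi\{\bth\in\Theta_\br\}\prod_ic(r_i)$. This proves the claim and shows that $\Theta_\br$ almost surely has positive volume.

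Let $\Delta(\br)$ be the largest length of an interval $Z_i(\Theta_\br;\br)$, with $i$ ranging over the output nodes. Set $\tau=\eta/(128q^2)$. We next show that
\begin{equation}\label{eq:narrow}
\PP\big(\Delta(\br)>\tau/(4m)\big)\le1/8.
\end{equation}
If an affine function on a convex body in $\R^q$ has a range of length $\Delta>0$, then its density under the uniform distribution is at most $q/\Delta$. Indeed, the body contains the two cones that join any level set to a minimizer and to a maximizer of the function. The event $\dist(\bX,G)\le16\eps$ confines each coordinate of $\bX$ to a set of measure at most $32\eps m$. Given $\br$ with $\Delta(\br)>\tau/(4m)$, its probability is therefore at most
\[
32\eps m\cdot\frac{4mq}{\tau}=\frac{3\cdot2^{14}\eps m^2q^3}{\delta}\le\frac1{16}.
\]
On the other hand, $\PP(\dist(\bX,G)>16\eps)\le1/16$ by (\ref{eq:test}) and Markov's inequality. These two bounds give (\ref{eq:narrow}).

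\medskip\noindent\textit{Step 3. The output is known only near a vertex.}
For $\boldsymbol\sigma\in\{0,1\}^q$, consider the following $2q-1$ affine functions on $\R^q$:
\[
f_i(\bz)=z_i,\quad i\in[0\!:\!(q-1)],\qquad\quad f_i^{\boldsymbol\sigma}(\bz)=z_i-b_i-\sum_{j<i}a_{i,j}\sigma_jz_j,\quad i\in[1\!:\!(q-1)].
\]
Let $\mathcal C\subset\R^d$ be the projection onto the output coordinates of the set of all their vertices, for all $\boldsymbol\sigma$. This set is deterministic, and $|\mathcal C|\le2^q2^{2q-1}\le m^d/2$.

The $2q$ variables $u,\lambda_i,\omega_i$ have densities bounded by $1/\eta$. Outside an event of probability at most $2q\cdot4\tau q/\eta=1/16$, each of them is hence at distance at least $2\tau q$ from the endpoints of its range. Suppose that this is the case. At the actual values of $\boldsymbol\sigma$ and $\bz$, we have
\[
f_0(\bz)=u,\qquad f_i(\bz)=\omega_ir_i,\qquad f_i^{\boldsymbol\sigma}(\bz)=\lambda_i\,y_i(r_0,\dots,r_{i-1}).
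\]
Take $\mathbf v$ from Lemma~\ref{lem:vertex} and set $\bz'=\bz+\tau(\mathbf v-\bz)$. Passing from $\bz$ to $\bz'$ multiplies each of the $2q-1$ functions by a factor within $\tau q$ of $1$. The displayed identities thus hold at $\bz'$ with the same $\br$ and with numbers $u',\omega_i',\lambda_i'$ that differ from the original ones by at most $2\tau q$, and so remain in their ranges. Consequently, $\bth'=(u',\lambda_1',\dots,\lambda_{q-1}')$ satisfies $Z_i(\bth';\br)=z_i'$ for all $i$ and belongs to $\Theta_\br$. Comparing the outputs at $\bth$ and $\bth'$ gives
\[
\tau\dist_\infty(\bX,\mathcal C)\le\Delta(\br),
\]
where $\dist_\infty$ is the distance in the maximum norm. Together with (\ref{eq:narrow}), this yields
\begin{equation}\label{eq:near}
\PP\big(\dist_\infty(\bX,\mathcal C)>1/(4m)\big)\le1/16+1/8<1/4.
\end{equation}

\medskip\noindent\textit{Step 4. There are too few vertices.}
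The function $\varphi(\mathbf x)=\min\big\{\rho\big(\dist_\infty(\mathbf x,\mathcal C)-\frac1{4m}\big),\frac1{4m}\big\}$ is $1$-Lipschitz, and $\E\varphi(\bX)\le1/(16m)$ by (\ref{eq:near}). Each point of $\mathcal C$ is at maximum-norm distance less than $1/(2m)$ from at most one grid point. Hence $\varphi=1/(4m)$ on at least half of $G$, and $\int\varphi\,d\nu_m\ge1/(8m)$. Now (\ref{eq:test}) gives $\eps\ge1/(16m)$, contrary to the hypothesis.
\end{proof}

Combining the upper and lower bounds gives our main result.

\begin{theorem}\label{thm:main}
For $d\in\N$, $\delta\in(0,1]$, and $\eps>0$, let $P(d,\delta,\eps)$ be the smallest $P$ such that every distribution $\nu$ on $[0,1]^d$ admits a network $\Phi\in\cN_{1,d}$, of any size, with $\cP(\Phi)\le P$ and $W_{1+\delta}(\Phi,\nu)\le\eps$. Then
\[
\frac d{30}\log\frac{\delta}{d^3\eps}-2d\ \le\ P(d,\delta,\eps)\ \le\ 2d\,\max\Big\{0,\Big\lceil\log\frac{6\sqrt d\,\delta}{\eps}\Big\rceil\Big\}.
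\]
In particular, there is an absolute constant $C$ such that, for $\delta/\eps\ge Cd^6$, the number $P(d,\delta,\eps)$ equals $d\log(\delta/\eps)$ up to absolute constant factors.
\end{theorem}
\begin{proof}
For the upper bound, apply Theorem~\ref{thm:upper} with $r$ equal to the displayed maximum and $s\ge r$ so large that $3\sqrt d\,2^{-s}\le\eps/2$, and use $(1+\delta)^2-1\le3\delta$. For the lower bound, let $x=(\delta/(d^3\eps))^{1/5}$. If $x<16$, the bound is negative. Otherwise, apply Theorem~\ref{thm:lower} with $m=\lfloor x/8\rfloor\ge x/16$.
\end{proof}

Thus no weight needs protection as long as $\delta\le\eps/(6\sqrt d)$. Once $\delta/\eps$ is large, every further bit of accuracy costs on the order of $d$ protected weights on average. For fixed $\kappa>2$, the lower bound applies with $\delta=1$, and by Theorem~\ref{thm:upper} the order is again $d\log(1/\eps)$ as $\eps\to0$.

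Every distribution on $[0,1]^d$ is within $2\sqrt d/n$ of an element of $\mathcal E[0,1]_n^d$. Theorem~\ref{thm:main} with $\eps=3\sqrt d/n$ therefore shows that, for fixed $\kappa>1$ and $n\to\infty$, the order $d\log n$ in Theorem~\ref{thm:hist} is necessary in the worst case. That theorem is hence of optimal order whenever $s$ grows at most polynomially in $n$, which includes the regime $s\sim n$ singled out in \cite[Section VI]{PEB}.

We do not know whether the term $\log s$ is needed for fixed $n$. A proof would have to use the shape of the target, because some densities need only $\cO_\kappa(d)$ protected weights at every accuracy. An example is Benford's law, with independent coordinates of density $1/(x\ln2)$ on $[1/2,1)$. Multiplying a coordinate by a positive constant and taking the binary mantissa leaves this law unchanged. On $[\kappa^{-2}/2,\kappa^2]$, the mantissa agrees, outside a set of arbitrarily small measure, with a continuous $[0,1]$-valued piecewise linear function having $\cO_\kappa(1)$ pieces. It thus suffices to append a protected copy of this function to each output of the network in Theorem~\ref{thm:free} and then take $n$ large.

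\appendix[Proof of Lemma~\ref{lem:sampler}]

We first check that Lupanov's construction \cite{Lup} gives every Boolean function $f$ of $l\ge4$ variables a circuit, in our layered sense, of constant depth and size $\cO(2^l/l)$. Choose $k$ with $l/4<2^k\le l/2$, and split the variables into $\mathbf x\in\{0,1\}^{l-k}$ and $\mathbf y\in\{0,1\}^k$. Computing the indicators of all values of $\mathbf y$ and of each half of $\mathbf x$ takes $\cO(l2^{l/2})$ wires. The indicators of all values of $\mathbf x$ then take $\cO(2^{l-k})=\cO(2^l/l)$ wires.

There are at most $2^{l/2}$ functions $\phi:\{0,1\}^k\to\{0,1\}$. For each, compute $\phi(\mathbf y)$ with at most $l$ wires, and compute the OR of the indicators of those $\mathbf x$ for which $f(\mathbf x,\cdot)=\phi$. The latter gates have $2^{l-k}$ wires in total. Now $f$ is the OR, over all $\phi$, of the conjunction of these two bits. As the depth is constant, expressing conjunctions through NOR gates and arranging the circuit in layers increases the size by a constant factor only. Functions of fewer than four variables have circuits of constant size.

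For $\mathbf w\in\{0,1\}^{j-1}$, let $\pi_j(\mathbf w)$ be the conditional probability of $B_j=1$ given that $\mathbf B$ starts with $\mathbf w$, with $\pi_j(\mathbf w)=0$ if this event has probability zero. Set
\[
t_j(\mathbf w)=\min\big\{\lfloor2^{k_j}\pi_j(\mathbf w)\rfloor,\ 2^{k_j}-1\big\}.
\]
These tables consist of $\sum_jk_j2^{j-1}$ bits. In its $j$-th stage, the circuit computes the $k_j$ digits of $t_j(B_1',\dots,B_{j-1}')$, at cost $\cO(k_j2^j/j)$. It sets $B_j'=1$ if and only if the integer formed by $k_j$ fresh input bits is smaller than this number. The comparison has constant depth and size $\cO(k_j^2)$. Carrying the input bits and the $B_j'$ through the $\cO(D)$ layers costs $\cO(Dm)=\cO(m^2)$. Finally, $|2^{-k_j}t_j(\mathbf w)-\pi_j(\mathbf w)|\le2^{-k_j}$ for all $\mathbf w$. Coupling $B_j$ and $B_j'$ optimally as long as the preceding entries agree gives the stated probabilities. \hfill$\square$

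\end{document}
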